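# Higher-Order Task Affinities Are Nearly Euclidean for Every Model Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order affinity $\theta_{i,j}$ of Li, Ju, Sharma and Zhang is the mean loss of task $i$ after training on a random set of $\alpha$ tasks that contains $i$ and $j$. It is used both as a directed source–target relation and as a similarity for clustering. This paper asks what structure the matrix must have if losses are bounded, training finds a minimizer, and nothing else is assumed. The answer depends on the rate of negative transfer $\nu$, which is the harm that an added task does to the tasks already present. Interactions between tasks can have size $\alpha^{-1/2}$. We show that their cyclic part is at most $(2+o(1))I(\nu)/\sqrt\alpha$, where $I$ is the Gaussian isoperimetric function, and that this constant is exact. We then show that, for a large pool of tasks, the matrix consists of row terms, column terms and squared Euclidean distances, up to a mean error of the optimal order $I(\nu)/\sqrt\alpha$. For every model class, $\nu$ is small outside a set of orders of bounded logarithmic measure. Finally, replacing subsets by independent Gamma weights makes both properties exact, and no other nonconstant i.i.d. weights do so.

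## 1 Introduction

If task $j$ helps task $i$, must task $i$ help task $j$? Li, Ju, Sharma and Zhang [14] measure help by training on random sets of $\alpha$ tasks out of $T$. Averaging the loss of $i$ over the sets that contain $i$ and $j$ gives a matrix $\Theta=[\theta_{i,j}]$. Their grouping algorithm clusters the symmetric part of $\Theta$ as a similarity. It also keeps $\Theta$ itself, as a directed relation, in order to find auxiliary source tasks.

It is not clear that either reading is justified. Their experiments show that the loss of a task is neither monotone nor submodular in the training set, and their analysis covers one linear model with squared loss. For a general network, transfer might run in cycles, as in rock–paper–scissors. The symmetric part might not describe any geometry.

We show that loss minimization alone limits both possibilities. For every model class,
$$\theta_{i,j}=u_i+w_j+\|z_i-z_j\|^2+\text{error},$$
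where $u_i$ is a target effect, $w_j$ is a source effect, and the $z_i$ are points of a Euclidean space. The error is controlled by the growth of the mean training loss with the number of tasks. The model need not be convex or smooth, and its minimizers need not be unique.

**Approach.** Any cycle in $\Theta$ must come from the harm that a new task does to the others. This harm is nonnegative, so when its mean is small it correlates weakly with the rest of the subset. The symmetric part needs a different idea. If tasks did better in the company of their opposites, we could delete about $\sqrt\alpha$ members of the majority and retain a set with unusually low loss. A Gaussian coupling does this while keeping the resulting set exactly uniform. Since the mean loss of a uniform set is known, this bounds the effect.

**Summary of Contributions.** First, we find the largest possible amount of cyclic transfer, with its exact asymptotic constant (Theorem 5.1). Second, we prove the Euclidean representation with the optimal order of error (Theorem 5.2), and give a lower bound on the signal from planted groups (Proposition 5.3). Third, we identify all i.i.d. task weights that remove cycles exactly (Theorem 5.4).

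**Organization.** Section 2 reviews earlier work, and Section 3 formulates the question. Section 4 develops two tools, and Section 5 states the results. The longer proofs are in Appendices A–C.

## 2 Related Work

### 2.1 Task affinity

Standley et al. [19] and Fifty et al. [6] group tasks using directed pairwise scores. Subset-based scores are analyzed for linear models in [13, 14], and are estimated through linearization in [15]. Ayman et al. [2] predict the gains of larger groups. In the related setting of datamodels [9], Saunshi et al. [18] use harmonic analysis to study when a linear fit is accurate. We know of no earlier bound on the asymmetry or indefiniteness of $\Theta$ for arbitrary model classes. An extension to general losses is listed as future work in [14].

### 2.2 Symmetry of influence

The optimal weighted loss is concave in the weights, so its Hessian is symmetric and negative semidefinite. This is the reciprocity of demand theory [8]. It also appears in influence functions at a smooth, nondegenerate minimum [11], and in optimizers smoothed by continuous noise [1, 3]. Those arguments differentiate in the weights. For zero–one weights their conclusion is false (Section 3.2), and our main theorems determine by how much it can fail. Theorem 5.4(a) adapts the smoothing argument to the weights of the Bayesian bootstrap [17].

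### 2.3 Tools

The split of an antisymmetric matrix into a ranking and a circulation follows Jiang et al. [10]. The harm defined in Section 3.3 is Clarke's pivot payment [5]. Monotonicity of the mean optimal loss in the sample size is due to Mak et al. [16]. The last step in the upper bound of Theorem 5.1 is the standard proof of the level-1 inequality [20]. We repeatedly use Hoeffding's comparison [7, Theorem 4]: the expectation of a convex function of a sample sum is no larger without replacement than with replacement.

## 3 Investigating the Affinity Matrix

### 3.1 Setup and background

**Problem setup.** A *model class* is a set $\mathcal H$ with losses $\ell_1,\dots,\ell_T:\mathcal H\to[0,1]$ whose set of loss vectors is closed. For a network with task heads, $h$ is the shared encoder and $\ell_i(h)$ is the loss with the best head for task $i$. For each $S\subseteq[T]$, fix any minimizer $h_S$ of $\sum_{i\in S}\ell_i$, and put
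$$f_i(S)=\ell_i(h_S),\qquad F(S)=\sum_{i\in S}f_i(S).$$
Let $S$ be a uniform subset of size $\alpha\ge2$. The affinity of order $\alpha$ is
$$\theta_{i,j}=\mathbb E[f_i(S)\mid i,j\in S],$$
including for $i=j$. This is the score analyzed in [14, Section 6], averaged over all subsets. We write $\operatorname{avg}$ for the mean over ordered pairs $i\ne j$, and $R+i$ for $R\cup\{i\}$.

**The scale of interactions.** Let $\operatorname{sd}(f_i)$ be the standard deviation of $f_i(S)$ given $i\in S$. For any set function $f_i$,
$$\frac1{T-1}\sum_{j\ne i}|\theta_{i,j}-\theta_{i,i}|\le\frac{\operatorname{sd}(f_i)}{\sqrt{\alpha-1}}.\tag{1}$$
Indeed, $\alpha-1$ times the left side is the covariance of $f_i(S)$ with $\sum_{j\in S\setminus\{i\}}\operatorname{sign}(\theta_{i,j}-\theta_{i,i})$, and this sum has variance at most $\alpha-1$. The scale $\alpha^{-1/2}$ is reached by two models, each preferred by half of the tasks, where training is a majority vote. A useful structure theorem therefore needs an error below this scale.

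### 3.2 How can the matrix behave?

Some asymmetry only reflects that one task is harder than another. We remove it and measure what remains:
$$\operatorname{cyc}(\Theta)=\min_u\ \operatorname{avg}|\theta_{i,j}-\theta_{j,i}-u_i+u_j|,$$
$$\operatorname{dist}(\Theta)=\inf_{u,w,z}\ \frac1{T^2}\sum_{i,j}\big|\theta_{i,j}-u_i-w_j-\|z_i-z_j\|^2\big|.$$
The second sum includes the diagonal. Call $M$ a *test matrix* if its entries lie in $[-1,1]$ and all its row and column sums vanish.

**Lemma 3.1.** *With maxima taken over test matrices,*
$$\operatorname{cyc}(\Theta)=2\max_{M=-M^\top}\operatorname{avg}M_{i,j}\theta_{i,j},\qquad \operatorname{dist}(\Theta)=\max_{M+M^\top\succeq0}\frac1{T^2}\sum_{i,j}M_{i,j}\theta_{i,j}.$$

*Proof.* The distance from a point to a convex cone is the largest value at that point of a functional of norm at most one that is nonpositive on the cone. For the first formula, use the subspace $\{u_i-u_j\}$ of the antisymmetric matrices. For the second, expanding the squares shows that the cone is $\{u_i+w_j-G_{i,j}:G\succeq0\}$. ∎

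**Q1: Can transfer run in a cycle?** Yes. Take three tasks, and three models whose loss vectors are the cyclic shifts of $(0,0.9,1)$. At order two, $\theta_{1,2}=\theta_{2,3}=\theta_{3,1}=0$, while the reversed entries equal $0.9$.

**Q2: Is the symmetric part always Euclidean?** No. Split the tasks into halves with signs $v_i=\pm1$. For each pair of opposite signs, include a model with loss $0$ on that pair and $1$ elsewhere. At order two, the symmetric test matrix $vv^\top$ gives $\operatorname{dist}(\Theta)\ge\frac14-\frac1{2T}$.

### 3.3 The rate of negative transfer

In both examples the tasks compete heavily for the model. To quantify this, let $L_m$ be the mean of $F(S)/m$ over subsets of size $m$, and define
$$\nu_\alpha=(\alpha-1)(L_\alpha-L_{\alpha-1}),\qquad \nu_\alpha^*=\max_{1\le m<\alpha}\frac{m(L_\alpha-L_m)}{\alpha-m}\ \ge\ \nu_\alpha .$$
The ratio is the total harm to $m$ tasks, per added task, when they are completed at random to a set of size $\alpha$. For a single addition $i\notin R$, the harm is
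$$e_i(R)=\sum_{l\in R}\big(f_l(R+i)-f_l(R)\big)=F(R+i)-F(R)-f_i(R+i).$$

**Lemma 3.2.** *We have $0\le e_i(R)\le f_i(R)-f_i(R+i)\le1$. If $i$ is uniform and $R$ is a uniform $(\alpha-1)$-subset of the other tasks, then $\mathbb E\,e_i(R)=\nu_\alpha$. In particular, $L_m$ is nondecreasing.*

*Proof.* Optimality of $h_R$ gives the lower bound. Optimality of $h_{R+i}$ gives $F(R+i)\le F(R)+f_i(R)$, which is the upper bound. The mean is $\alpha L_\alpha-(\alpha-1)L_{\alpha-1}-L_\alpha$. ∎

A high rate cannot persist across many scales.

**Proposition 3.3.**

(a) *For every model class and every $\varepsilon>0$, we have $\sum_{\alpha:\ \nu^*_\alpha>\varepsilon}\frac1{\alpha-1}\le\frac1\varepsilon$.*

(b) *If $\mathcal H$ is finite and $T\ge2\alpha$, then $\nu_\alpha^*\le\sqrt{2\log|\mathcal H|/\alpha}$.*

*Proof.* (a) Take the largest $\alpha$ in the sum, and let $m$ attain $\nu_\alpha^*$. Then
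$$\sum_{m<a\le\alpha}\frac1{a-1}\le\frac{\alpha-m}m\le\frac{L_\alpha-L_m}\varepsilon.$$
Repeat among the orders that are at most $m$. The resulting intervals are disjoint, and $L$ increases by at most one in total.

(b) Let $R$ be a uniform $m$-subset. By Hoeffding's moment bound, the mean loss of $h_R$ on all tasks exceeds its mean loss on $R$ by at most $\sqrt{\log|\mathcal H|/(2m)}$ in expectation. On the tasks outside $R$, this excess is multiplied by $T/(T-m)\le2$. Using $h_R$ on a random completion of $R$ gives
$$\alpha(L_\alpha-L_m)\le(\alpha-m)\sqrt{2\log|\mathcal H|/m},$$
and the claim follows. ∎

## 4 Our Approach

### 4.1 Locating the asymmetry

The first tool attributes every cycle to the harm $e_i(R)$.

**Lemma 4.1.** *Let $(i,R)$ be as in Lemma 3.2. Every antisymmetric test matrix satisfies*
$$\operatorname{avg}M_{i,j}\theta_{i,j}=-\frac1{\alpha-1}\,\mathbb E\Big[e_i(R)\sum_{j\in R}M_{i,j}\Big].$$

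*Proof.* Fix $i\ne j$. The entry $\theta_{i,j}$ is the mean of $F(R+i)-F(R)-e_i(R)$ over the $\binom{T-2}{\alpha-2}$ sets $R$ that contain $j$ and avoid $i$.

The sum of $F(R+i)$ is symmetric in $i$ and $j$. The sum of $F(R)$ equals the sum over all $(\alpha-1)$-sets containing $j$, minus the sum over those containing both tasks. It is thus a function of $j$ minus a symmetric term. Symmetric matrices and functions of $j$ are orthogonal to $M$, so only $-e_i(R)$ contributes. ∎

### 4.2 Testing with a second uniform subset

The second tool limits how strongly a uniform set can favor the tasks that did well in another uniform set.

**Lemma 4.2.** *Let $S$ and $S'$ be arbitrarily coupled random sets. Suppose that $S$ is a uniform $\alpha$-subset, that $S'$ is uniform given its size, that $|S'|\le\alpha$, and that $\mathbb E|S'|=(1-p)\alpha$. Then*
$$\frac1\alpha\,\mathbb E\sum_{i\in S}\big(1-f_i(S)\big)\big(p-\mathbf 1\{i\notin S'\}\big)\le\nu^*_\alpha\,p.$$

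*Proof.* Use $h_S$ as a candidate model for $S'$. Since losses are at most one,
$$\sum_{i\in S\cap S'}\big(1-f_i(S)\big)\le|S'|-F(S').$$
Given $|S'|=m$, the mean of the right side is at most $m(1-L_\alpha)+\nu^*_\alpha(\alpha-m)$. Take expectations, and subtract
$$(1-p)\,\mathbb E\sum_{i\in S}\big(1-f_i(S)\big)=(1-p)\alpha(1-L_\alpha).\qquad∎$$

## 5 Theoretical Analysis

**Notations.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Gaussian isoperimetric function is $I(\nu)=\varphi(\Phi^{-1}(\nu))$. On $(0,\frac12]$ it is within constant factors of $\nu\sqrt{\log(1/\nu)}$.

**The amount of cyclic transfer.** The first result is the quantitative answer to Q1.

**Theorem 5.1.** *Let $0<\nu\le\frac12$. Every model class with $\nu_\alpha\le\nu$ satisfies*
$$\operatorname{cyc}(\Theta)\le2\nu\sqrt{\frac{2\log(1/\nu)}{\alpha-1}}.$$
*Let $c(\alpha,\nu)$ be the supremum of $\operatorname{cyc}(\Theta)$ over all $T$, all such classes and all choices of minimizers. Then*
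$$\lim_{\alpha\to\infty}\sqrt\alpha\;c(\alpha,\nu)=2I(\nu).$$

**Euclidean structure.** The second result controls the whole matrix.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. If $T\ge2\alpha$ and $\max(\nu_\alpha^*,1/\alpha)\le\nu\le\frac12$, then*
$$\operatorname{dist}(\Theta)\le C\Big(\frac{I(\nu)}{\sqrt\alpha}+\frac1T\Big).$$
*Conversely, for fixed $\nu$ and $\alpha\to\infty$, there are such instances, with $T$ arbitrarily large, for which $\operatorname{dist}(\Theta)\ge(1-o(1))I(\nu)/\sqrt\alpha$.*

The error improves on the scale in (1) by the factor $I(\nu)$. By Proposition 3.3(a), this factor is small at most orders, in logarithmic measure, with no assumption on the model. For a finite class of bounded size, the error is $O(\sqrt{\log\alpha}/\alpha)$, while the interactions can be of order $\alpha^{-1/2}$.

Both theorems extend to scores computed on validation data. Suppose that, for each task, the difference between validation and training loss has standard deviation at most $\delta$ across subsets. Applying (1) to this difference shows that $\operatorname{dist}$ increases by at most $\delta/\sqrt{\alpha-1}$, and $\operatorname{cyc}$ by at most twice that.

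**Planted groups.** The rate that bounds the error from above also bounds the signal from below.

**Proposition 5.3.** *Suppose that the tasks form $k$ groups of equal size $T/k\ge2$, and that tasks in one group have the same loss function. Let $\theta_{\rm in}$ be the mean affinity between distinct tasks of the same group, and let $\bar N=(\alpha-1)(T/k-1)/(T-1)$. Then, for every model class,*
$$\operatorname{avg}\theta_{i,j}-\theta_{\rm in}\ \ge\ \tfrac12\big(\nu_\alpha-e^{-\bar N/8}\big)-\frac\alpha T.$$

*Proof.* Draw $(i,R)$ as in Lemma 3.2, and let $N$ count the members of $R$ in the group of $i$. Then $\mathbb EN=\bar N$ and $\theta_{\rm in}=\mathbb E[Nf_i(R+i)]/\bar N$.

Put $Y=\mathbb E[Nf_i(R)]/\bar N$. This is the mean of $f_j(R)$ for a random pair $i,j$ in one group, given $j\in R$ and $i\notin R$. Given $j\in R$, the second condition fails with probability at most $\alpha/T$. Hence
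$$Y\le L_{\alpha-1}+\alpha/T\le L_\alpha+\alpha/T,\qquad\text{and}\qquad L_\alpha=\operatorname{avg}\theta_{i,j}.$$
By Lemma 3.2,
$$Y-\theta_{\rm in}\ge\mathbb E[Ne_i(R)]/\bar N\ge\tfrac12\big(\nu_\alpha-\Pr[N<\bar N/2]\big).$$
The Chernoff bound gives $\Pr[N<\bar N/2]\le e^{-\bar N/8}$. ∎

Row and column terms cancel in this contrast, and an error of mean size $\eta$ changes it by $O(k\eta)$. Suppose that $1/\alpha\le\nu_\alpha\asymp\nu_\alpha^*\le\frac12$, $T\gg\alpha^2$ and $k\ll\sqrt{\alpha/\log\alpha}$. The error in Theorem 5.2 is then negligible against the contrast, so the points $z_i$ of one group are closer than average in mean squared distance.

The contrast need not have the same sign entry by entry, even in the linear model of [14]. There $f_i(S)=\|y_i-\bar y_S\|^2$ up to a row term, where $y_i$ is the rescaled projected label vector and $\bar y_S$ is the mean over $S$. Take three large equal groups at $-3y$, $y$ and $2y$. For $i,j$ in the second group and $j'$ in the third, expanding the square gives
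$$\theta_{i,j'}-\theta_{i,j}\longrightarrow(5-2\alpha)\|y\|^2/\alpha^2\qquad(T\to\infty).$$
This is negative for $\alpha\ge3$, however large $\|y\|$ is. The entrywise separation stated in [14, Section 6] therefore needs a further hypothesis. The reversal is caused by the source terms $w_j$.

**An exact version.** Draw i.i.d. weights $\omega_1,\dots,\omega_T\ge0$ with mean $\mu\in(0,\infty)$. Let $f_i(\omega)$ be the loss of task $i$ at a measurably chosen minimizer of $\sum_l\omega_l\ell_l$. For $i\ne j$, define
$$\theta_{i,j}=\mathbb E[\omega_i\omega_jf_i(\omega)]/\mu^2.$$
For zero–one weights, this is again the mean loss of $i$ given that $i$ and $j$ are both present.

**Theorem 5.4.**

(a) *Suppose the weights are Gamma with shape $\beta$. For every model class there are a vector $u$ and a symmetric matrix $G\succeq0$, with $G_{i,i}\le1+1/\beta$, such that $\theta_{i,j}=u_i-G_{i,j}$ for all $i\ne j$.*

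(b) *If a law of the weights gives $\operatorname{cyc}(\Theta)=0$ for every $T$ and every model class, then it is a Gamma law or a point mass.*

## 6 Conclusion

Loss minimization imposes a geometry on higher-order affinities. After target and source effects are removed, the matrix is close to a matrix of squared Euclidean distances. Cyclic transfer requires negative transfer, and the asymptotic tradeoff between them is the Gaussian isoperimetric function. These facts suggest centering the rows and columns of $\Theta$ before clustering, and using Gamma weights when exact symmetry is wanted.

The results assume exact minimization and bound the error in mean absolute value. We have not determined the best constant in Theorem 5.2. It also remains open how much of this structure survives when training stops at a local minimum.

## A Proof of Theorem 5.1

**Proof Sketch.** Lemma 4.1 correlates a variable in $[0,1]$ of mean at most $\nu$ with a random sum. The worst case is the indicator of an upper tail. We realize it with a model that can fit only a $\nu$-fraction of its tasks and picks the winners of a tournament.

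**Upper bounds.** Put $n=\alpha-1$ and fix an antisymmetric test matrix $M$. With $(i,R)$ as in Lemma 3.2, write $e=e_i(R)$ and $X=-\sum_{j\in R}M_{i,j}$. By Lemmas 3.1 and 4.1, it suffices to bound $\frac2n\mathbb E[eX]$.

Given $i$, the variable $X$ is a sum of $n$ samples without replacement from mean-zero values in $[-1,1]$. Let $Z$ be a sum of $n$ independent random signs. Apply Hoeffding's comparison, and then replace each summand by a random sign using convexity. This gives $\mathbb E\psi(X)\le\mathbb E\psi(Z)$ for every convex $\psi$.

If $\nu_\alpha=0$, then $e=0$ and there is nothing to prove. Otherwise, Jensen's inequality under the density $e/\nu_\alpha\le1/\nu_\alpha$ gives, for $s>0$,
$$\frac{s\,\mathbb E[eX]}{\nu_\alpha}\le\log\frac{\mathbb E\exp(sX)}{\nu_\alpha}\le\frac{ns^2}2+\log\frac1{\nu_\alpha}.$$
Optimizing over $s$ yields $\mathbb E[eX]\le\nu_\alpha\sqrt{2n\log(1/\nu_\alpha)}$. The right side increases with $\nu_\alpha$ on $(0,\frac12]$, which proves the first assertion.

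For the limit, let $t=\Phi^{-1}(1-\nu)\ge0$. Since $eX\le et\sqrt n+(X-t\sqrt n)_+$,
$$\frac{\mathbb E[eX]}{\sqrt n}\le\nu t+\mathbb E\Big(\frac Z{\sqrt n}-t\Big)_+\longrightarrow\nu t+\varphi(t)-t\nu=I(\nu).$$
Hence $\limsup\sqrt\alpha\,c(\alpha,\nu)\le2I(\nu)$.

**Lower bound.** Let $r=\lfloor\nu\alpha\rfloor$, with $\alpha$ large enough that $r\ge1$. For each set of at most $r$ tasks, include a model with loss $0$ on that set and $1$ elsewhere. A linear encoder of width $r$ on orthonormal tasks has these models among its minimizers. Here $L_m=(1-r/m)_+$, so
$$\nu_\alpha=\nu^*_\alpha=r/\alpha\le\nu.$$

Let $T\equiv3\pmod4$ be prime, and let $M_{i,j}$ be the quadratic character of $i-j$ modulo $T$. This is the Paley tournament, and it is an antisymmetric test matrix. On an $\alpha$-set $S$, choose the minimizer that fits the $r$ tasks with the largest scores $X_i=\sum_{j\in S}M_{i,j}$. The scores sum to zero over $S$. Testing with $-M$ therefore gives
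$$\operatorname{cyc}(\Theta)\ge\frac2{\alpha(\alpha-1)}\,\mathbb E\big[\text{sum of the $r$ largest scores}\big].\tag{2}$$

Paley tournaments are quasi-random [4]: for fixed $\alpha$ and $T\to\infty$, the tournament induced on $\alpha$ random vertices converges in law to a uniform tournament.

In a uniform tournament, any two scores become independent sums of $\alpha-2$ signs once their common edge is removed. By the central limit theorem and Chebyshev's inequality, the empirical distribution of the $X_i/\sqrt\alpha$ converges in probability to $N(0,1)$. Its expected second moment is at most one, so it also converges in expected Wasserstein-1 distance. Thus the expectation in (2), divided by $\alpha^{3/2}$, tends to
$$\int_{1-\nu}^1\Phi^{-1}(q)\,dq=I(\nu).$$
This proves the matching lower bound. ∎

Ties are not essential in this example. Give every set $S$ of size at most $\alpha$ its own model, with loss $0$ on its $\min(r,|S|)$ chosen tasks, $1-\delta$ on the rest of $S$, and $1$ outside $S$. Minimizers at order $\alpha$ are then unique, and $\Theta$ and $\nu^*_\alpha$ are multiplied by $1-\delta$.

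## B Proof of Theorem 5.2

**Proof Sketch.** By duality and Theorem 5.1, it remains to test $\Theta$ against Gram matrices. We draw $\alpha$ pairs of tasks and let the signs of a Gaussian vector select one task from each pair. We then contract this vector along the Gram matrix and add noise to restore its law. Positive semidefiniteness is what makes such noise available. The new vector defines a second uniform set, to which Lemma 4.2 applies.

Fix vectors $v_1,\dots,v_T$ with $\|v_i\|\le1$ and $\sum_iv_i=0$. Let $S$ be a uniform $\alpha$-subset. Choose distinct $s,s'\in S$ and distinct $o,o'\notin S$ uniformly, and put
$$D=\mathbb E\big[f_s(S)\langle v_s,v_{s'}\rangle\big]=\operatorname{avg}\langle v_i,v_j\rangle\theta_{i,j},$$
$$Q=\mathbb E\big[f_s(S)\langle v_s-v_o,\ v_{s'}-v_{o'}\rangle\big].$$

**Claim B.1.** *We have $Q\ge\frac{T-1}{T-\alpha}D-\frac5T$.*

*Proof.* Let $V=\sum_{i\in S}v_i$ and $N=T-\alpha\ge\max(2,T/2)$. The vectors outside $S$ sum to $-V$. Averaging over $s',o,o'$ given $(S,s)$, we obtain
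$$-\mathbb E\big[f_s\langle v_s,v_{o'}\rangle\big]=\frac{\mathbb E[f_s\langle v_s,V\rangle]}N\ge\frac{\alpha-1}ND,$$
$$-\mathbb E\big[f_s\langle v_o,v_{s'}\rangle\big]=\frac{\mathbb E[f_s\langle V,V-v_s\rangle]}{N(\alpha-1)}\ge-\frac1{4N},$$
$$\mathbb E\big[f_s\langle v_o,v_{o'}\rangle\big]=\mathbb E\Big[f_s\,\frac{\|V\|^2-\sum_{i\notin S}\|v_i\|^2}{N(N-1)}\Big]\ge-\frac2N.$$
The second line uses $\langle V,V-v_s\rangle\ge-\frac14$. Adding the three lines to $D$ proves the claim. ∎

**Claim B.2.** *We have $Q\le C'\nu\sqrt{\log(1/\nu)/\alpha}$ for an absolute constant $C'$.*

*Proof.* **Step 1: the coupling.** Draw $2\alpha$ distinct tasks $a_1^+,a_1^-,\dots,a_\alpha^+,a_\alpha^-$ uniformly, and put $d_k=(v_{a_k^+}-v_{a_k^-})/2$. Define an $\alpha\times\alpha$ matrix by
$$A_{k,l}=\langle d_k,d_l\rangle/\alpha\quad(k\ne l),\qquad A_{k,k}=1/\alpha.$$
It is a Gram matrix plus a nonnegative diagonal matrix, and its trace is one. Hence $0\preceq A\preceq\mathrm{Id}$.

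Let $g$ and $\xi$ be standard Gaussian vectors in $\mathbb R^\alpha$, independent of each other and of the tasks. Set
$$g'=(\mathrm{Id}-A)g+(2A-A^2)^{1/2}\xi.$$
Given the tasks, $g'$ is standard Gaussian. It is therefore independent of them.

Let $\rho=1-1/\alpha$, fix $t>0$, and write $\epsilon_k=\operatorname{sign}g_k$. Put $s_k=a_k^{\epsilon_k}$ and $o_k=a_k^{-\epsilon_k}$, and define
$$S=\{s_1,\dots,s_\alpha\},\qquad S'=\big\{a_k^{\operatorname{sign}g'_k}:|g'_k|>\rho t\big\}.$$
Then $S$ is a uniform $\alpha$-subset, and $S'$ is uniform given its size. With $H=2\Phi-1$, Lemma 4.2 applies with $p=H(\rho t)$. Write $f=f_{s_1}(S)$. By symmetry among the pairs, the lemma gives
$$\mathbb E\big[(1-f)\big(p-\mathbf 1\{s_1\notin S'\}\big)\big]\le\nu p.\tag{3}$$

**Step 2: the deletion probability.** Write $g'_1=\rho(g_1-x)$, where
$$x=\rho^{-1}\Big(\sum_{l\ne1}A_{1,l}\,g_l-\big((2A-A^2)^{1/2}\xi\big)_1\Big).$$
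Given the tasks, $x$ is a centered Gaussian independent of $g_1$. Since $g_1'$ has variance one, the variance of $x$ is
$$\sigma^2=\rho^{-2}-1=\frac{2\alpha-1}{(\alpha-1)^2}\le\frac6\alpha.$$
Thus $y=\epsilon_1x$ has law $N(0,\sigma^2)$.

Put $c_0=\sqrt{2/\pi}$. We have $\mathbb E[g_l\mid\epsilon]=c_0\epsilon_l$ and $\epsilon_ld_l=(v_{s_l}-v_{o_l})/2$. Conditioning on the tasks and on $\epsilon$, which together determine $f$, gives
$$\mathbb E[fy]=\frac{c_0}{\alpha-1}\sum_{l\ne1}\mathbb E\big[f\,\langle\epsilon_1d_1,\epsilon_ld_l\rangle\big]=\frac{c_0}4\,Q.\tag{4}$$

The task $s_1$ lies in $S'$ exactly when $|g_1|>t+y$. The variable $|g_1|$ is independent of the tasks, $\epsilon$ and $y$ jointly. Given these, $s_1\notin S'$ therefore has probability $H((t+y)_+)$. Since $H$ is concave on $[0,\infty)$,
$$H((t+y)_+)\le H(t)+H'(t)\big(y+(-y-t)_+\big).$$

**Step 3: the estimate.** Substitute this bound into (3). Using $0\le f\le1$ and the symmetry of the law of $y$, we get
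$$H'(t)\big(\mathbb E[fy]-\mathbb E(y-t)_+\big)\le\nu p+H(t)-p.$$
Now $H'(t)=c_0e^{-t^2/2}$, while $p\le c_0t$ and $H(t)-p\le c_0t/\alpha\le c_0t\nu$. Therefore
$$\mathbb E[fy]\le2\nu t\,e^{t^2/2}+\mathbb E(y-t)_+.$$

Choose $t=\sigma\sqrt{2\log(1/\nu)}$. Then $\mathbb E(y-t)_+\le\sigma\varphi(t/\sigma)\le\sigma\nu$. Because $\nu\ge1/\alpha$, we also have $t^2/2\le(6/\alpha)\log\alpha\le3$. The claim follows from (4) and $\log(1/\nu)\ge\log2$. ∎

*Proof of Theorem 5.2.* Let $M$ be a test matrix with $M+M^\top\succeq0$. Its symmetric and antisymmetric parts are both test matrices. We bound their contributions to $T^{-2}\sum_{i,j}M_{i,j}\theta_{i,j}$.

By Lemma 3.1, the antisymmetric part contributes at most $\operatorname{cyc}(\Theta)/2$. This is $O(I(\nu)/\sqrt\alpha)$ by Theorem 5.1.

The symmetric part is the Gram matrix of vectors $v_i$ with $\|v_i\|\le1$ and $\sum_iv_i=0$. Its diagonal contributes at most $1/T$, and its other entries contribute at most $\max(D,0)$. By Claims B.1 and B.2,
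$$\max(D,0)\le C'\nu\sqrt{\log(1/\nu)/\alpha}+5/T.$$
Lemma 3.1 now gives the upper bound.

The same lemma shows that $\operatorname{dist}(\Theta)\ge\frac{T-1}{2T}\operatorname{cyc}(\Theta)$. The example in Appendix A has $\nu_\alpha^*\le\nu$, so it gives the lower bound. ∎

## C Proof of Theorem 5.4

**(a)** Rescale the weights so that $\mu=\beta$. The function $J(\omega)=\min_h\sum_i\omega_i\ell_i(h)$ is concave and Lipschitz on $\mathbb R^T$. The vector $f(\omega)$ is a supergradient of $J$, so it equals $\nabla J(\omega)$ almost everywhere. Define
$$u_i=\mathbb E[\omega_if_i]/\beta,\qquad\beta^2G_{i,j}=\mathbf 1\{i=j\}\,\mathbb E[\omega_if_i]-\mathbb E[(\omega_j-\beta)\,\omega_if_i].$$
Then $\theta_{i,j}=u_i-G_{i,j}$ for $i\ne j$, and $\beta^2G_{i,i}\le(1+\beta)\beta$.

Integration by parts gives the Gamma Stein identity [12],
$$\mathbb E[(\omega_j-\beta)\psi]=\mathbb E[\omega_j\,\partial_j\psi],$$
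for smooth $\psi$ of polynomial growth whose derivatives also have polynomial growth.

Suppose first that $J$ is smooth with bounded second derivatives. Taking $\psi=\omega_i\partial_iJ$ yields
$$\beta^2G_{i,j}=-\mathbb E[\omega_i\omega_j\,\partial_i\partial_jJ].$$
This matrix is symmetric and positive semidefinite by concavity.

In general, apply this argument to mollifications of $J$. Their gradients are bounded and converge to $f$ almost everywhere. The corresponding matrices therefore converge to $G$, which proves $G=G^\top\succeq0$.

**(b)** Fix $s,t\in(0,1]$. For large $T$, take $\mathcal H=[0,1]$ with
$$\ell_1(h)=sh,\qquad\ell_2(h)=th,\qquad\ell_3(h)=0,\qquad\ell_k(h)=\frac{h\log h-h+1}{\mu(T-3)}\quad(k>3).$$
Let $V=\sum_{k>3}\omega_k/(\mu(T-3))$, which tends to one almost surely. When $V>0$, the minimizer is $h=\exp(-(s\omega_1+t\omega_2)/V)$.

If $\operatorname{cyc}(\Theta)=0$, the differences $\theta_{i,j}-\theta_{j,i}$ sum to zero around the triangle $1,2,3$. Letting $T\to\infty$ and using dominated convergence gives
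$$\mathbb E\Big[e^{-s\omega_1-t\omega_2}\big(s\omega_1(\omega_2-\omega_3)+t\omega_2(\omega_3-\omega_1)\big)\Big]=0.$$
Put $\Lambda(s)=\mathbb Ee^{-s\omega_1}$ and $\lambda=-\Lambda'/\Lambda$, so that $0<\lambda\le\mu$. By independence, the last identity becomes
$$\frac{\mu-\lambda(s)}{s\,\lambda(s)}=\frac{\mu-\lambda(t)}{t\,\lambda(t)}.$$
Both sides thus equal a constant $c\ge0$, and $\lambda(s)=\mu/(1+cs)$ on $(0,1]$.

If $c>0$, then $\Lambda(s)=(1+cs)^{-\mu/c}$. If $c=0$, then $\Lambda(s)=e^{-\mu s}$. A Laplace transform on an interval determines the law, so the weights are Gamma or constant. ∎
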